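\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Exact Swing Equations for Constant-Field Machines:\\ An Asymptotically Sharp Inertia Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask whether the swing equation can be improved until it is exact. The reference model consists of round-rotor machines with constant field currents and no damper windings, together with the full dynamics of an RL network. We study two settings, both at large nominal frequency. For any number of machines, we find a threshold on the inertia. Above it, a second-order equation reproduces the rotor motion without error and captures every solution exponentially fast under bounded inputs. Below it, such an equation fails to exist for some bounded input, provided that every machine is coupled to a slowest network mode and the currents start near their phasor values. For one machine on an infinite bus, we prove that subcritical damping and sufficiently slow stator decay lead, for generic parameters, to Shilnikov chaos on an interval of constant input torques.
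\end{abstract}

\section{Introduction}
Much of the stability theory of power networks treats the rotor angles and speeds as the state of the system. The currents in the stators and lines are replaced by phasors, on the grounds that the grid frequency is much higher than the frequency of the rotor swings. As the inertia of power systems decreases, it becomes important to know what is lost in this step, and whether a better torque formula can recover it.

The \emph{improved swing equation} of \cite{Zhou} is one such formula. Its nonlinear analysis in \cite{Monshizadeh} shows that it can disagree with the conventional equation about stability. The accuracy of either equation has to be judged against a first-principles model \cite{Fiaz,Caliskan}, from which both follow by approximation \cite{Khoda}. For one machine on an infinite bus, that model is equivalent to an integro-differential equation \cite{Natarajan}, and sufficient conditions for almost global stability are known \cite{Natarajan,Barabanov}. The work closest to ours is the integral manifold approach of \cite{Sauer,Kokotovic}, continued in \cite{Ajala}. It eliminates the stator transients exactly when the resistance is zero, and by series expansions otherwise. To our knowledge, it has remained open when the global second-order model that these expansions aim at exists.

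In this paper, we answer this question for constant-field machines on RL networks, in the limit of large nominal frequency. Let $J$ and $D$ be the inertia and damping matrices, $H(\delta)$ the matrix of synchronizing torque coefficients, and $\rho$ the slowest decay rate of the network. The deciding condition is
\begin{equation}\label{main}
\rho^2J-\rho D+H(\delta)\succ0\quad\text{for all }\delta .
\end{equation}
For one machine with peak synchronizing torque $K$, it reads $J>D/\rho+K/\rho^2$. If \eqref{main} holds, an exact swing equation exists. It is an ordinary differential equation, and it can be chosen time invariant when the input is constant. If the matrix in \eqref{main} has a negative eigenvalue for some $\delta$, then for some bounded input no swing equation is exact. This converse assumes that every machine is coupled to a slowest mode and that the currents start near their phasor values. The grid frequency does not appear in \eqref{main}, so frequency separation cannot make up for missing inertia.

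Our existence proof uses the quadratic cone method \cite{Smith,MalletParet}, with a cone that attains the threshold for every network. The idea that a weakly damped oscillation can obstruct a reduction is known for slow manifolds \cite{Lorenz} and for inertial manifolds \cite{Eden}. Chaos has been found in several other power system models \cite{Varaiya}. Here it is caused by the stator transient of a single unforced machine.

Section II introduces the models, and shows that for constant field currents the conventional torque is one order more accurate than the improved one. Section III proves both sides of the threshold. Section IV treats the single machine infinite bus (SMIB) system and proves chaos for generic parameters, in a range of $\rho$ that reaches the threshold as the damping tends to zero. Section V evaluates the conditions in an example.

\section{First-Principles Model and Swing Equations}
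Consider $n$ round-rotor machines with constant field currents and no damper windings. They are connected by a balanced RL network, which comprises the stators, lines and impedance loads, and possibly to infinite buses. Let $\Omega$ be the nominal frequency, $\delta\in\R^n$ the rotor angles in the frame rotating at $\Omega$, and $v=\dot\delta$. Thus the rotor speeds are $\omega_i=\Omega+v_i$. We write $u=(e^{j\delta_i})_i$ and $U=\diag(u)$, and a bar denotes complex conjugation.

The loop inductance and resistance matrices are assumed to be symmetric positive definite. A real change of the loop currents turns them into $I$ and $R=\diag(\rho_1,\dots,\rho_\ell)$. With the resulting currents $z\in\C^\ell$ and $A=R+j\Omega I$, the laws of Faraday and Newton give
\begin{equation}\label{full}
\begin{aligned}
\dot z&=-Az+\big(\tfrac{d}{dt}+j\Omega\big)(Bu-\varphi),\\
J\dot v&=T(t)-Dv-\tau_e,\qquad \tau_e=\im(\bar UB^\top z).
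\end{aligned}
\end{equation}
Here $J$ and $D$ are diagonal and positive definite, and the input torque $T$ is piecewise continuous. The column $B_i$ of $B\in\R^{\ell\times n}$ is the field flux of machine $i$ linked by the modes, and the constant $\varphi\in\C^\ell$ is the flux of the infinite buses. Modes that link no machine can be discarded, so we assume that $B$ has no zero row, and also that it has no zero column. We set $\rho=\min_k\rho_k$.

The phasor solution for frozen angles is $z_0(\delta)=(I-RA^{-1})(Bu-\varphi)$, with torque $\tau_0(\delta)=\im(\bar UB^\top z_0)$. In terms of the transient current $x=z-z_0(\delta)$, the model becomes
\begin{equation}\label{model}
\begin{aligned}
J\ddot\delta+D\dot\delta&=T-\tau_0(\delta)-\im(\bar UB^\top x),\\
\dot x&=-Ax+jRA^{-1}BUv .
\end{aligned}
\end{equation}
The conventional swing equation replaces $\tau_e$ by $\tau_0(\delta)$. The improved one divides the phasor power by the actual speed, and so replaces $\tau_{e,i}$ by $\Omega\tau_{0,i}(\delta)/\omega_i$.

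In Sections II and III, ``large $\Omega$'' and $O(\cdot)$ refer to $\Omega\to\infty$ with $J,D,R,B,\varphi$ fixed. This is the frequency separation by which swing equations are usually justified.

\begin{proposition}\label{accuracy}
Fix $c>0$ and let $|T(t)|\le c$. There is a $\Delta_c$, independent of $\Omega$, such that every solution satisfies $\limsup_{t\to\infty}|v|_\infty\le\Delta_c$. If moreover $|v(0)|\le c$ and $|x(0)|\le c\,\Omega^{-2}$, then uniformly for $t\ge0$,
\[
\tau_e-\tau_0(\delta)=O(\Omega^{-2}),\qquad
\tau_{e,i}-\frac{\Omega\tau_{0,i}(\delta)}{\omega_i}=\frac{v_i\tau_{0,i}(\delta)}{\Omega}+O(\Omega^{-2}).
\]
\end{proposition}
\begin{proof}
The vector $g=Bu-\varphi-z$ satisfies $\dot g=-Ag+R(Bu-\varphi)$. Hence
\[
|g_k(t)|\le e^{-\rho_kt}|g_k(0)|+\max_\delta|(Bu-\varphi)_k| .
\]
This bounds $\tau_e$ independently of $\Omega$, and the first claim follows from $D\succ0$. Under the additional assumptions, $v$ and $\dot v$ are bounded uniformly in $t$ and $\Omega\ge1$, and so are $\dot u$ and $\ddot u$. Integration by parts in \eqref{model} gives
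\[
x(t)=e^{-At}x(0)+RA^{-2}\Big(B\dot u(t)-e^{-At}B\dot u(0)-\int_0^te^{-A(t-s)}B\ddot u(s)\,ds\Big)=O(\Omega^{-2}).
\]
Both estimates follow.
\end{proof}

\begin{remark}
For constant field currents, the factor $\Omega/\omega_i$ therefore introduces a first-order error. This quantifies a classical observation: neglecting speed variations compensates for neglecting stator transients \cite[Sec.~5.1]{Kundur}.
\end{remark}

We now ask whether the remaining error can be removed. We call $(\delta,v)$ the \emph{rotor state}. An \emph{initialization} is a map $X_0:\R^{2n}\to\C^\ell$, and a solution of \eqref{model} is \emph{initialized} if $x(0)=X_0(\delta(0),v(0))$. The choice $X_0=0$ starts the currents at their phasor values. More generally, $X_0$ is \emph{$c$-prepared} if it is $C^1$ and $|X_0|+\|\partial X_0\|\le c\,\Omega^{-2}$. This allows corrections of the size found in Proposition~\ref{accuracy}.

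\begin{definition}
A \emph{swing equation} is an equation
\begin{equation}\label{swing}
J\ddot\delta+D\dot\delta=T(t)-\tau(t,\delta,\dot\delta),
\end{equation}
where $\tau$ is continuous, and locally Lipschitz in the rotor state uniformly on bounded time intervals. Given $T$, $X_0$ and $\Delta>0$, it is \emph{exact} if every initialized solution of \eqref{model} satisfies it for as long as it stays in the band $|v|_\infty<\Delta$.
\end{definition}

The torque law $\tau$ may depend on the input in any way. A nonexistence result thus excludes every possible improvement of the torque formula.

\section{Synchronous Generators Connected to an RL Network}
\subsection{The Threshold}
Let $E(\delta)=\frac12|Bu-\varphi|^2$ be the magnetic energy of the lossless network, and let $H=\nabla^2E$. Since $\nabla E=\im(\bar UB^\top(Bu-\varphi))$, we have
\begin{equation}\label{lossless}
\partial\tau_0(\delta)=H(\delta)+O(\Omega^{-1})
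\end{equation}
uniformly in $\delta$. Define $P(\lambda)=\lambda^2J-\lambda D$ and
\[
\Lambda=\min\{\lambda>0:\ P(\lambda)+H(\delta)\succeq0\text{ for all }\delta\},\qquad
M(\delta)=\begin{bmatrix}0&I\\-J^{-1}H(\delta)&-J^{-1}D\end{bmatrix}.
\]

\begin{lemma}\label{threshold}
Condition \eqref{main} is equivalent to $\rho>\Lambda$. Moreover:
\begin{enumerate}
\item[(a)] If $\nu>\Lambda$, then $P=P(\nu)\succ0$ and $\max_\delta\|I-P^{-1/2}H(\delta)P^{-1/2}\|<2$.
\item[(b)] There are a configuration $\delta^\circ$ and an index $i\le n$ such that $\Pi=\lim_{t\to\infty}e^{-\Lambda t}e^{-M(\delta^\circ)t}$ exists and $\Pi_{i,n+i}\ne0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $K_{il}=-(B^\top B)_{il}$, and write $(B^\top\varphi)_i=K_{i0}e^{j\phi_i}$ with $K_{i0}\ge0$. Then
\[
\xi^\top H\xi=\sum_{i<l}K_{il}\cos(\delta_i-\delta_l)(\xi_i-\xi_l)^2+\sum_iK_{i0}\cos(\delta_i-\phi_i)\xi_i^2 .
\]
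Let $K_i=K_{i0}+\sum_{l\ne i}|K_{il}|$. For fixed $i$, the cosines that enter $H_{ii}$ can be chosen independently. Therefore
\begin{equation}\label{degree}
\min_\delta H_{ii}(\delta)=-K_i,\qquad |\xi^\top H\xi|\le2\sum_iK_i\xi_i^2 .
\end{equation}
In particular, every $\lambda$ in the set defining $\Lambda$ satisfies $\lambda J\succeq D$. Hence the minimum exists, and $P(\lambda)$ is strictly increasing for $\lambda\ge\Lambda$. By minimality and periodicity, $P(\Lambda)+H(\delta^\circ)$ is singular for some $\delta^\circ$. This proves the equivalence.

For $\nu>\Lambda$ we have $H\succ-P$ everywhere. By \eqref{degree}, this gives $P_{ii}>K_i$ and then $H\prec2P$. The eigenvalues of $I-P^{-1/2}HP^{-1/2}$ thus lie in $(-1,2)$, which proves (a).

The eigenvalues of $M(\delta^\circ)$ are the points where $Z(s)=s^2J+sD+H(\delta^\circ)$ is singular. If $Z(s)q=0$ with $q\neq0$ and $s$ not real, then $\re s=-q^*Dq/(2q^*Jq)\ge-\Lambda/2$. If $s<-\Lambda$, then $Z(s)\succ0$. So all eigenvalues other than $-\Lambda$ have larger real part. Next,
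\[
Z(s)=Z(-\Lambda)-(s+\Lambda)C+(s+\Lambda)^2J,\qquad C=2\Lambda J-D\succ0 .
\]
Let the columns of $Q$ be a basis of the kernel of the symmetric matrix $Z(-\Lambda)$. Taking a Schur complement shows that $Z^{-1}$ has a simple pole at $-\Lambda$, with residue $-Q(Q^\top CQ)^{-1}Q^\top$. Hence $-\Lambda$ is semisimple, and $\Pi$ exists and is its spectral projection. The upper right block of $(sI-M(\delta^\circ))^{-1}$ is $Z(s)^{-1}J$. That block of $\Pi$ is therefore $-Q(Q^\top CQ)^{-1}Q^\top J$, which has a nonzero diagonal entry.
\end{proof}

\begin{remark}
By \eqref{degree}, condition \eqref{main} requires $J_i\rho^2-D_i\rho>K_i$ at every machine. It holds if $J_i\rho^2-D_i\rho>2K_i$ at every machine.
\end{remark}

\subsection{Existence of an Exact Swing Equation}
We first give conditions that apply at any $\Omega$ and to arbitrarily lossy networks. Fix $\Delta>0$ and $\nu\in(0,\rho)$ with $P=P(\nu)\succ0$. Define
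\begin{gather*}
\epsilon_k=\frac{\rho_k}{|\rho_k+j\Omega|},\qquad
r_k=\frac{2\Delta\sum_l|B_{kl}|}{|\rho_k+j\Omega|},\qquad
\chi=\max_i\frac{\sum_k|B_{ki}|r_k}{P_{ii}},\\
b=\|BJ^{-1/2}\|,\qquad b_1=\big(b^2+\Delta^2\|BP^{-1/2}\|^2\big)^{1/2},\qquad \mu=\frac{\rho+\nu}2,
\end{gather*}
and $\mathcal X=\{x:|x_k|\le r_k\text{ for all }k\}$. A difference $y=(\xi,\eta)$ of rotor states and a difference $\zeta$ of transient currents are measured by
\begin{equation}\label{norms}
\|y\|^2=\xi^\top P\xi+\eta^\top J\eta,\qquad \|\zeta\|^2=\frac b{b_1}\sum_k\frac{|\zeta_k|^2}{\epsilon_k}.
\end{equation}
We call a map $\R^{2n}\to\mathcal X$ \emph{admissible} if it is $1$-Lipschitz in these norms. The zero map is admissible.

\begin{theorem}\label{exist}
Assume that
\begin{align}
\max_\delta\|I-P^{-1/2}\partial\tau_0(\delta)P^{-1/2}\|+\chi&\le2,\label{c1}\\
(\rho-\nu)^2&>\frac{4\rho\,b\,b_1}{|\rho+j\Omega|}.\label{c2}
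\end{align}
Let $T$ be any input and $X_0$ any admissible initialization. Then there are admissible maps $X_t$, $t\geq0$, depending only on $X_0$ and the input up to time $t$, such that \eqref{swing} with
\[
\tau(t,\delta,v)=\tau_0(\delta)+\im\big(\bar UB^\top X_t(\delta,v)\big)
\]
has the following properties.
\begin{enumerate}
\item[(i)] It is exact.
\item[(ii)] Let $(\delta,v,x)$ be a solution of \eqref{model}, from any initial state, with $\limsup_{t\to\infty}|v|_\infty<\Delta$. Then \eqref{swing} has a solution $(\hat\delta,\hat v)$ with $(\delta,v,x)-(\hat\delta,\hat v,X_t(\hat\delta,\hat v))=O(e^{-\mu t})$ as $t\to\infty$.
\item[(iii)] If $T$ is constant, then $X_t$ converges uniformly to an admissible map $X_\infty$, which is $2\pi$-periodic in the angles and independent of $X_0$. For $X_0=X_\infty$, the exact swing equation is time invariant.
\end{enumerate}
\end{theorem}
\begin{proof}
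In the second equation of \eqref{model}, saturate each $v_i$ at $\pm\Delta$. This changes nothing inside the band. For the saturated system, $\frac d{dt}|x_k|\le-\rho_k(|x_k|-r_k/2)$. So $\mathcal X$ is forward invariant and is reached in finite time. The vector field is globally Lipschitz on $\R^{2n}\times\mathcal X$.

Consider two solutions in this set with the same input, and let $(y,\zeta)$ be their difference. Then
\[
\dot\xi=\eta,\qquad J\dot\eta=-\tilde H\xi-D\eta-\im(\bar UB^\top\zeta).
\]
Here $\tilde H$ is an average of $\partial\tau_0$ along a segment, plus a diagonal matrix whose entries are at most $\chi P_{ii}$ in modulus. By \eqref{c1}, $\|I-P^{-1/2}\tilde HP^{-1/2}\|\le2$. Since $\nu J-D=P/\nu$, we obtain
\begin{align}
\tfrac12\tfrac d{dt}\|y\|^2+\nu\|y\|^2
&=\nu\,\xi^\top P\xi+\nu^{-1}\eta^\top P\eta+\eta^\top(P-\tilde H)\xi-\eta^\top\im(\bar UB^\top\zeta)\notag\\
&\ge-b\,\|y\|\,|\zeta| ,\label{mech}
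\end{align}
because $|\eta^\top(P-\tilde H)\xi|\le2|P^{1/2}\eta||P^{1/2}\xi|$.

The difference of the two vectors $BU\operatorname{sat}(v)$ has length at most $b_1\|y\|$. Also, $(\rho_k-\mu)/\epsilon_k=(1-\mu/\rho_k)|\rho_k+j\Omega|$ increases with $\rho_k$. Hence
\begin{equation}\label{elec}
\tfrac12\tfrac d{dt}\|\zeta\|^2+\mu\|\zeta\|^2\le-m|\zeta|^2+b\,\|y\|\,|\zeta|,\qquad m=\frac{b(\rho-\mu)|\rho+j\Omega|}{b_1\rho}.
\end{equation}
Let $W=\|\zeta\|^2-\|y\|^2$. By \eqref{mech} and \eqref{elec},
\[
\tfrac12\dot W+\mu W\le-m|\zeta|^2+2b\|y\||\zeta|-(\mu-\nu)\|y\|^2 .
\]
The right-hand side is negative definite by \eqref{c2}. Thus, for some $m_0>0$,
\begin{equation}\label{cone}
\tfrac d{dt}\big(e^{2\mu t}W\big)\le-m_0e^{2\mu t}\big(\|y\|^2+\|\zeta\|^2\big).
\end{equation}

(i) For two initialized solutions, $W(0)\le0$, and so $W(t)\le0$ for all $t\geq0$. It follows that $\|\dot y\|$ is bounded by a constant times $\|y\|$. The map from the initial rotor state to the rotor state at time $t$ is therefore bi-Lipschitz. Its image is closed, and open by invariance of domain, so it is a bijection of $\R^{2n}$. At time $t$, the initialized solutions thus fill the graph of an admissible map $X_t$, which is continuous in $t$. Their rotor states are precisely the solutions of \eqref{swing}.

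(ii) After some time $t_0$, the given solution solves the saturated system and has $x\in\mathcal X$. For each integer $k>t_0$, take the initialized solution that has the same rotor state at time $k$. For this pair $W(k)\ge0$, and so $W\ge0$ on $[t_0,k]$ by \eqref{cone}. In particular, $\|y(t_0)\|\le\operatorname{diam}\mathcal X$. A subsequence therefore converges to an initialized solution for which $W\ge0$ on $[t_0,\infty)$. Now \eqref{cone} gives
\[
\int_{t_0}^\infty e^{2\mu t}\big(\|y\|^2+\|\zeta\|^2\big)\,dt<\infty .
\]
By the global Lipschitz bound, the difference at time $t$ is at most a constant times the difference at any time in $[t-1,t]$. This yields the pointwise estimate.

(iii) Take two admissible initializations $X_0,\tilde X_0$, and one solution from each with the same rotor state at time $t$. Then \eqref{cone} gives
\[
\sup\|X_t-\tilde X_t\|\le e^{-\mu t}\operatorname{diam}\mathcal X .
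\]
For constant $T$, the choice $\tilde X_0=X_s$ gives $\tilde X_t=X_{s+t}$. So $X_t$ converges uniformly, and the limit does not depend on $X_0$. It is periodic because we may take $X_0=0$. The time-$t$ flow maps the graph of $X_s$ to that of $X_{s+t}$. Letting $s\to\infty$ shows that the graph of $X_\infty$ is invariant.
\end{proof}

\begin{corollary}\label{above}
Assume that $\rho>\Lambda$, and fix $c,\Delta>0$. For all large $\Omega$, the conclusions of Theorem~\ref{exist} hold for every input and every $c$-prepared initialization. If $|T|\le c$ and $\Delta>\Delta_c$, then (ii) applies to every solution of \eqref{model}.
\end{corollary}
\begin{proof}
Take $\nu\in(\Lambda,\rho)$. Since $\chi=O(\Omega^{-1})$, Lemma~\ref{threshold}(a) and \eqref{lossless} give \eqref{c1}. The right-hand side of \eqref{c2} tends to zero. The numbers $r_k$ and $\epsilon_k$ are of exact order $\Omega^{-1}$, so $c$-prepared maps are admissible. The last claim follows from Proposition~\ref{accuracy}.
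\end{proof}

\subsection{Nonexistence Below the Threshold}
Let $\Pi_\rho$ be the coordinate projection onto the modes with $\rho_k=\rho$. We assume that every machine is coupled to a slowest mode:
\begin{equation}\label{visible}
\Pi_\rho B_i\ne0,\qquad i=1,\dots,n .
\end{equation}
This is automatic for one machine, and for networks whose branches have a common ratio of resistance to inductance. It also holds whenever $B$ has no zero entry.

\begin{theorem}\label{below}
Assume \eqref{visible} and $\rho<\Lambda$. For every $c>0$ there are $\Delta,c_1,\Omega_0>0$ with the following property. For every $\Omega>\Omega_0$ and every $c$-prepared initialization, there is an input with $|T|\le c_1$ under which two initialized solutions start from different rotor states and, without leaving the band, reach the same rotor state at the same time. For this input, no swing equation is exact.
\end{theorem}
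\begin{proof}
We construct a reference solution along which the map from the initial to the current rotor state reverses orientation. Any motion $\delta(t)$ that is $C^1$ and piecewise $C^2$ can serve as a reference. Indeed, the second equation of \eqref{model} and $X_0$ determine $x$, and the first equation then defines $T$. Our references have $v$ and $\dot v$ bounded independently of $\Omega$. Hence $x=O(\Omega^{-1})$ and $T=O(1)$. All estimates below are uniform over $c$-prepared initializations.

\emph{Step 1: The variational equation.} Let $(y,\zeta)$, with $y=(\xi,\eta)$, be a variation along the reference with the input held fixed. Put $V=\diag(v)$, $f=U(j\eta-V\xi)$ and
$G=\left[\begin{smallmatrix}0\\J^{-1}\bar UB^\top\end{smallmatrix}\right]$.
By \eqref{model} and \eqref{lossless},
\[
\dot y=My-\im(G\zeta)+O(\Omega^{-1})|y|,\qquad \dot\zeta=-A\zeta+RA^{-1}Bf .
\]
All remainders in these equations are real-linear in the variation. Define $w$ by $\zeta=RA^{-2}Bf+\Omega e^{-j\Omega t}w$. Then
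\begin{align*}
\dot y&=My-\Omega\im(e^{-j\Omega t}Gw)+O(\Omega^{-1})|y|,\\
\dot w&=-Rw-\Omega^{-1}e^{j\Omega t}RA^{-2}B\dot f,\qquad
\dot f=U(j\dot\eta-\dot V\xi-2V\eta-jV^2\xi).
\end{align*}
Next, set
\begin{equation}\label{q}
q=y+\re\big(e^{-j\Omega t}(G+\Omega^{-1}G_1)w\big),\qquad G_1=j(MG+GR-\dot G).
\end{equation}
The matrices $G_1$ and $\dot G_1$ are bounded. When \eqref{q} is differentiated, the terms of order $\Omega$ cancel, and the choice of $G_1$ cancels the terms of order one in $w$. Using $-A^{-2}=\Omega^{-2}I+O(\Omega^{-3})$, we obtain
\begin{align*}
\dot q&=Mq+O(\Omega^{-1})(|q|+|w|),\\
\dot w&=-Rw+\Omega^{-3}e^{j\Omega t}Fq+O(\Omega^{-4})|q|+O(\Omega^{-2})|w|,
\end{align*}
where
\[
F=-RBU\begin{bmatrix}jJ^{-1}H+\dot V+jV^2&\ \ jJ^{-1}D+2V\end{bmatrix}.
\]

Variations of initialized solutions have $\zeta(0)=\partial X_0\,y(0)$, and hence $|w(0)|=O(\Omega^{-3})|y(0)|$. Write them as $q=Y(t)y(0)$ and $w=S(t)q$, with $S\in\C^{\ell\times2n}$. Then $Y(0)=I+O(\Omega^{-3})$ and $S(0)=\Omega^{-3}S_0$ with $S_0$ bounded. Moreover,
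\begin{equation}\label{riccati}
\dot S=-RS-SM+\Omega^{-3}e^{j\Omega t}F+O(\Omega^{-4})+O(\Omega^{-1})(|S|+|S|^2).
\end{equation}
As long as $S$ stays bounded, $Y$ solves a linear equation, so this representation persists and $\det Y>0$. By \eqref{q}, the Jacobian of the rotor state with respect to its initial value is
\begin{equation}\label{jacobian}
\big(I-\re(e^{-j\Omega t}GS)+O(\Omega^{-1}|S|)\big)\,Y .
\end{equation}

\emph{Step 2: Growth of $S$.} Take $\delta^\circ,i,\Pi$ from Lemma~\ref{threshold}(b), and put $\gamma=\Lambda-\rho>0$. Let $t_1$ be the first multiple of $2\pi/\Omega$ after $3\gamma^{-1}\ln\Omega$. On $[0,t_1]$ we use the reference
\[
\delta(t)=\delta^\circ+\beta\,\Omega^{-2}(\cos\Omega t-1)\,e_i ,
\]
where $e_i$ denotes the $i$th unit vector and $\beta\in\R$ is fixed below. This motion starts and ends at rest at $\delta^\circ$, so $S_0$ does not depend on $\beta$. Along it, $M=M(\delta^\circ)+O(\Omega^{-2})$ and
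\[
F=F_0+\beta\cos(\Omega t)F_1+O(\Omega^{-1}),\qquad F_1=e^{j\delta_i^\circ}RB_i\begin{bmatrix}e_i^\top&0\end{bmatrix},
\]
with $F_0$ constant.

Let $\mathcal E_tS=e^{-\gamma t}e^{-Rt}Se^{-M(\delta^\circ)t}$. By Lemma~\ref{threshold}(b), these operators are bounded for $t\ge0$, and $\mathcal E_tS\to\Pi_\rho S\Pi$. We compare $\Sigma=\Omega^3e^{-\gamma t}S$ with the bounded function
\[
\Sigma_0(t)=\mathcal E_tS_0+\frac\beta2\int_0^te^{-\gamma s}\mathcal E_{t-s}F_1\,ds .
\]
Apply variation of constants to \eqref{riccati}. The oscillating terms $e^{j\Omega s}F_0$ and $\frac\beta2e^{2j\Omega s}F_1$ contribute $O(\Omega^{-1})$ to $\Sigma$, by one integration by parts. While $t\le t_1$ and $|\Sigma-\Sigma_0|\le1$, the matrix $S$ is bounded, since $|S|\le2|\Sigma|$. The remainders then contribute $O(\Omega^{-1}(1+t))$. By continuity, $\Sigma-\Sigma_0=O(\Omega^{-1}\ln\Omega)$ on all of $[0,t_1]$ for large $\Omega$. Therefore
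\[
S(t_1)=S_*+o(1),\qquad S_*=\Pi_\rho\Big(S_0+\frac\beta{2\gamma}F_1\Big)\Pi .
\]
Let $N$ be the lower right $n\times n$ block of $\re(G(\delta^\circ)S_*)$. Up to a term that is bounded independently of $\beta$, its entry $N_{ii}$ equals
\[
\beta\,\frac{\rho\,|\Pi_\rho B_i|^2\,\Pi_{i,n+i}}{2\gamma J_i}.
\]
The coefficient of $\beta$ is nonzero by \eqref{visible}. We fix $\beta$, independently of $\Omega$ and $X_0$, such that $N_{ii}\ge2$.

\emph{Step 3: Reversal of orientation.} The function $\det(I-\diag(\sigma)N)$ is affine in each $\sigma_l$. Its average over all $\sigma\in\{\pm1\}^n$ with $\sigma_i=1$ is therefore $1-N_{ii}\le-1$. Choose such a $\sigma$ with $\det(I-\diag(\sigma)N)\le-1$.

Fix a small $h>0$, and let $t_2\in[t_1+h/2,t_1+h]$ be a multiple of $2\pi/\Omega$. On $[t_1,t_2]$, turn each rotor with $\sigma_l=-1$ through the angle $\pi$, from rest to rest, and hold the others. After $t_2$, hold all angles fixed. This can be done with bounds on $v$ and $\dot v$ that depend only on $h$. Since $M$ is bounded independently of the motion, \eqref{riccati} gives
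\[
|S(t_2)-S_*|\le Ch+o(1)\quad\text{as }\Omega\to\infty,
\]
with $C$ independent of $h$. At time $t_2$ we have $e^{-j\Omega t_2}=1$, and $U$ has been multiplied by $\diag(\sigma)$. The first $n$ rows of $G$ vanish. So the determinant of the first factor in \eqref{jacobian} is $\det(I-\diag(\sigma)N)+O(h)+o(1)$. We choose $h$ small and then $\Omega_0$ large, so that it is negative. We then choose $\Delta$ and $c_1$ larger than the bounds on $|v|_\infty$ and $|T|$.

\emph{Step 4: Two solutions meet.} Take a small ball around the initial rotor state of the reference. The initialized solutions from this ball stay in the band on $[0,t_2]$. Let $\Phi_t$ send a point of the ball to its rotor state at time $t$, minus that of the reference. If the ball is small enough, the Brouwer degree at $0$ is $+1$ for $\Phi_0$ and $-1$ for $\Phi_{t_2}$. By homotopy invariance, some $\Phi_t$ vanishes at a boundary point. This gives the two solutions. They cannot both satisfy \eqref{swing}, whose solutions are unique backward in time.
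\end{proof}

\begin{remark}
For $n=1$, no rotor is turned in Step 3, so the theorem holds for every band $\Delta>0$.
\end{remark}

\begin{remark}
If $\rho J\succ D$, the theorem extends to all $C^1$ initializations with $|X_0|\le c/\Omega$ and $\|\partial X_0\|\le c$. For these, $S(0)=O(\Omega^{-1})$. First hold the reference at a minimizer of $E$. There $H\succeq0$, so all eigenvalues of $M$ have real part greater than $-\rho$. The linear part of \eqref{riccati} is then stable, and $S=O(\Omega^{-3})$ after a finite time. Now move to $\delta^\circ$ in unit time, arriving at rest at a multiple of $2\pi/\Omega$, and continue with Step 2.
\end{remark}

\section{Synchronous Generator Connected to an Infinite Bus}
The input in Theorem~\ref{below} varies with time. We now show that the reduction can also fail for a constant input, in a way that involves no initialization.

\subsection{Chaos in the First-Principles Model}
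Let $n=\ell=1$ and $B,\varphi>0$. This is the fourth-order model of \cite{Natarajan,Barabanov}. With $K=B\varphi$ and $\tan\theta=\rho/\Omega$, we have
\[
H=K\cos\delta,\qquad \tau_0=B^2\sin\theta\cos\theta+K\cos\theta\,\sin(\delta-\theta).
\]
We shift $\delta$ by $\theta$, rescale $x$, and measure time in units of $\sqrt{J/(K\cos\theta)}$. From now on, $\rho$ and $\Omega$ are expressed in these units. The model becomes
\begin{equation}\label{smib}
\ddot\delta+\alpha\dot\delta+\sin\delta+\im(\varepsilon e^{-j\delta}x)=p,\qquad \dot x=-ax+j\dot\delta e^{j\delta},
\end{equation}
where
\[
a=\rho+j\Omega,\qquad \varepsilon=\frac{\kappa\rho}{a},\qquad \kappa=\frac{B^2}{K\cos\theta},\qquad \alpha=\frac D{\sqrt{JK\cos\theta}} .
\]
The net input $p$ is constant. All positive values of $\alpha,\rho,\Omega,\kappa$ occur. Angles are taken modulo $2\pi$.

We use two classical results. The first concerns the conventional equation $\ddot\delta+\alpha\dot\delta+\sin\delta=p$ \cite{Tricomi,Levi}. There is a critical damping $\alpha_*\approx1.19$ such that, for $0<\alpha<\alpha_*$, exactly one $p_c\in(0,1)$ admits a solution $\delta_0$ with $\dot\delta_0>0$ that joins the saddle to its translate by $2\pi$. Moreover, $p_c\sim4\alpha/\pi$ as $\alpha\to0$. The eigenvalues of this saddle are $\lambda_u>0$ and $-\lambda_s$, where
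\[
\lambda_u^2+\alpha\lambda_u=\sqrt{1-p_c^2},\qquad \lambda_s=\lambda_u+\alpha .
\]

The second is Shilnikov's theorem \cite{Shilnikov}, \cite[Sec.~5.1]{Homburg}. Let $h(t)$ be a homoclinic solution of a smooth vector field. Suppose that its equilibrium has a simple eigenvalue $\lambda>0$ and a simple nonreal pair with real part $-\sigma\in(-\lambda,0)$, and that all other eigenvalues have real part less than $-\sigma$. Let $\psi$ be a nonzero bounded solution of the adjoint variational equation. If
\begin{equation}\label{generic}
e^{\sigma t}\dot h(t)\not\to0\quad\text{and}\quad e^{\sigma t}\psi(-t)\not\to0\qquad\text{as }t\to\infty,
\end{equation}
then every neighborhood of the loop contains the suspension of a hyperbolic Smale horseshoe.

\begin{theorem}\label{chaos}
Let $0<\alpha<\alpha_*$, $0<\rho<\lambda_u$ and $\kappa_0>0$. There are $\Omega_0$ and a relatively closed set $\mathcal Z$ of measure zero in $(\Omega_0,\infty)\times(0,\kappa_0)$ with the following property. For every $(\Omega,\kappa)$ in this strip outside $\mathcal Z$, there is $p^*=p_c+O(\Omega^{-1})$ such that \eqref{smib} has a suspended horseshoe for all $p$ in an open interval around $p^*$. For these inputs, no time-invariant swing equation on the cylinder is satisfied by all solutions that are bounded on $\R$.
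\end{theorem}
\begin{proof}
We work on the connected set $\mathcal P=(\Omega_0,\infty)\times(-\kappa_0,\kappa_0)$, where $\varepsilon=O(\Omega^{-1})$.

\emph{Step 1: A homoclinic solution.} Let $\mathcal C$ be the space of continuous real functions on $\R$ with limits at $\pm\infty$, and let $\mathcal C^2=\{\xi:\xi,\dot\xi,\ddot\xi\in\mathcal C\}$, both with supremum norms. Consider
\[
L:\mathcal C^2\to\mathcal C,\qquad L\xi=\ddot\xi+\alpha\dot\xi+\xi\cos\delta_0 .
\]
Its limiting equations at $\pm\infty$ coincide and are hyperbolic. So $L$ is Fredholm of index zero, and its range is the annihilator of the bounded adjoint solutions \cite{Palmer}. The kernel is spanned by $\dot\delta_0$, and the bounded adjoint solutions by $e^{\alpha t}\dot\delta_0$. Both functions are positive. Hence $(\xi,p_1)\mapsto L\xi-p_1$ is an isomorphism from $\{\xi\in\mathcal C^2:\xi(0)=0\}\times\R$ onto $\mathcal C$.

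For $\delta=\delta_0+\xi$, the only bounded solution of the second equation of \eqref{smib} is
\begin{equation}\label{memory}
x(t)=j\int_0^\infty e^{-as}\,\dot\delta(t-s)\,e^{j\delta(t-s)}\,ds .
\end{equation}
The kernel has $L^1$ norm $1/\rho$ and is analytic in $\Omega$ as an element of $L^1$. So $e^{-j\delta}x$ is analytic in $(\xi,\Omega)$. On bounded sets of $\xi$, it and its $\xi$-derivative are bounded uniformly in $\Omega$. For large $\Omega_0$, the contraction principle therefore gives a unique small solution $(\xi,p^*-p_c)=O(|\varepsilon|)$ of the first equation of \eqref{smib} with $\xi(0)=0$. By the implicit function theorem, it is analytic on $\mathcal P$. As $t\to\pm\infty$, the functions $\dot\delta,\ddot\delta,x$ tend to zero, and so $\sin\delta\to p^*$. Thus $h=(\delta,\dot\delta,x)$ is homoclinic to the continuation of the saddle.

\emph{Step 2: The eigenvalues.} For $\kappa=0$, the Jacobian at the saddle is block triangular, with eigenvalues $\lambda_u,-\lambda_s,-a,-\bar a$. It has an eigenbasis whose condition number is bounded for $\Omega\ge1$. On $\mathcal P$, the eigenvalues therefore differ from these by $O(|\varepsilon|)$. Since $\rho<\lambda_u<\lambda_s$, they satisfy Shilnikov's hypotheses for large $\Omega_0$. We denote the eigenvalue near $-a$ by $s_0$, so that $\sigma=-\re s_0$.

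\emph{Step 3: Condition \eqref{generic} fails only on an analytic set.} Let $\mathcal A(t)$ be the matrix of the variational equation along $h$, in the variables $(\xi,\eta,\zeta)$. Let $\tilde{\mathcal A}(t)$ be its matrix in the variables $(\xi,\eta,\varepsilon\zeta)$. The two are conjugate for $\kappa\ne0$, and $\tilde{\mathcal A}$ extends analytically to $\kappa=0$. Consider the systems $\dot q=\mathcal A_k(t)q$, $k=1,2$, with
\[
\mathcal A_1(t)=\mathcal A(t),\qquad \mathcal A_2(t)=\tilde{\mathcal A}(-t)^\top .
\]
Each $\mathcal A_k$ converges exponentially, as $t\to\pm\infty$, to a matrix $\mathcal A_k^\infty$ with the spectrum found in Step 2. So each system has a solution $q_k\ne0$ that decays at $-\infty$, unique up to a factor. We may take $q_1=\dot h$. The adjoint solution $\psi(t)=q_2(-t)$ has a constant pairing with the rescaled $\dot h$, and this constant is zero because both decay at $+\infty$. Thus $\psi$ annihilates the only direction that decays at $-\infty$, and so $\psi$ also decays there. Hence both $q_k$ are $O(e^{-\sigma't})$ as $t\to\infty$, for every $\sigma'<\sigma$.

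Let $l_k$ be a left eigenvector of $\mathcal A_k^\infty$ for $s_0$. Then
\[
C_k:=\lim_{t\to\infty}e^{-s_0t}l_kq_k(t)=l_kq_k(0)+\int_0^\infty e^{-s_0t}\,l_k\big(\mathcal A_k(t)-\mathcal A_k^\infty\big)q_k(t)\,dt ,
\]
and the integrand decays exponentially. For $\kappa\ne0$, condition \eqref{generic} means $C_1C_2\ne0$.

Near any point of $\mathcal P$, the vectors $l_k$ and $q_k(0)$ can be normalized analytically. The stable and unstable manifolds, and the subspaces of decaying solutions of the two linear systems, extend holomorphically to nearby complex parameters. By the identity theorem, $h(0)$ and $q_k(0)$ remain in them. The exponential bounds thus hold uniformly on a complex neighborhood, and $C_k$ is analytic. The zeros of $C_k$ do not depend on the normalization. Since $\mathcal P$ is connected, the closed set $\{C_1C_2=0\}$ either is all of $\mathcal P$ or has measure zero.

\emph{Step 4: The case $\kappa=0$.} Here $\delta=\delta_0$, and the mechanical components of $\dot h$ are $O(e^{-\lambda_st})$ as $t\to\infty$. By \eqref{memory}, $C_1\ne0$ if and only if
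\[
I_1(\Omega)=\int_{\R}e^{j\Omega t}\,e^{\rho t}\,\dot\delta_0\,e^{j\delta_0}\,dt\ne0 .
\]
With $\tilde\zeta$ standing for $\varepsilon\zeta$, the system with matrix $\tilde{\mathcal A}$ is
\[
\dot\xi=\eta,\qquad \dot\eta=-\xi\cos\delta_0-\alpha\eta-\im(e^{-j\delta_0}\tilde\zeta),\qquad \dot{\tilde\zeta}=-a\tilde\zeta .
\]
Use the pairing $\psi_1\xi+\psi_2\eta+\im(\psi_3\tilde\zeta)$. The bounded adjoint solution has
\[
\psi_2=e^{\alpha t}\dot\delta_0,\qquad \psi_3(t)=-\int_t^\infty e^{a(t-s)}e^{-j\delta_0(s)}\psi_2(s)\,ds ,
\]
and $\psi_1,\psi_2=O(e^{\lambda_st})$ as $t\to-\infty$. So $C_2\ne0$ if and only if
\[
I_2(\Omega)=\int_{\R}e^{-j\Omega t}\,e^{(\alpha-\rho)t}\,\dot\delta_0\,e^{-j\delta_0}\,dt\ne0 .
\]
Since $0<\rho<\lambda_s$, both $I_1$ and $I_2$ are Fourier transforms of nonzero, exponentially decaying functions. They are therefore analytic and not identically zero, so their zeros are isolated. Hence $\{C_1C_2=0\}$ has measure zero. We let $\mathcal Z$ be its part with $\kappa>0$.

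\emph{Step 5: Conclusion.} Outside $\mathcal Z$, Shilnikov's theorem gives a suspended horseshoe at $p^*$. It is hyperbolic, and so it persists for nearby $p$. Suppose that all its solutions satisfied a time-invariant swing equation. Then the rotor state would determine $\delta$ on all of $\R$, and hence $x$ by \eqref{memory}. The projection to the rotor state would embed the suspended horseshoe in a flow on the cylinder. But the horseshoe contains recurrent orbits that are neither periodic nor stationary. The Poincar\'e--Bendixson theorem excludes these on the cylinder.
\end{proof}

\subsection{Comparison with the Swing Equation}
For \eqref{smib}, conditions \eqref{c1} and \eqref{c2} read
\begin{equation}\label{explicit}
\nu^2-\alpha\nu\ge1+\frac{2\kappa\Delta}{|a|},\qquad
(\rho-\nu)^2>\frac{4\kappa\rho}{|a|}\sqrt{1+\frac{\Delta^2}{\nu^2-\alpha\nu}},
\end{equation}
with $0<\nu<\rho$.

\begin{corollary}\label{planar}
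Fix $\alpha,\rho,\kappa>0$ and $p$, with $\rho^2>\alpha\rho+1$. For all large $\Omega$, every solution of \eqref{smib} converges exponentially to a solution that obeys a time-invariant swing equation. In particular, every recurrent solution is stationary or periodic.
\end{corollary}
\begin{proof}
The function $x-e^{j\delta}$ has derivative $-ax$. Integration by parts thus gives $\limsup|x|\le1+|a|/\rho$, and so $\limsup|\varepsilon x|\le2\kappa$. Every solution therefore satisfies $\limsup|\dot\delta|\le(|p|+1+2\kappa)/\alpha$. Take $\Delta$ larger than this bound, and $\nu\in(0,\rho)$ with $\nu^2>\alpha\nu+1$. Then \eqref{explicit} holds for large $\Omega$, and we apply Theorem~\ref{exist} with $X_0=X_\infty$. All limit sets lie on the graph of $X_\infty$, which is a cylinder, so the Poincar\'e--Bendixson theorem applies.
\end{proof}

As $\alpha\to0$, the bounds on $\rho$ in Theorem~\ref{chaos} and Corollary~\ref{planar} both tend to $1$. For a lightly damped machine at large $\Omega$, the two regimes therefore meet where the stator decay rate equals the natural swing frequency.

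\begin{remark}
Proposition~\ref{accuracy} holds on both sides of the threshold, so the conventional equation remains a good approximation of the torque below it. What fails is that angles and speeds form a state. We give no lower bound on the length of the interval of inputs in Theorem~\ref{chaos}, and expect it to be very small for large $\Omega$.
\end{remark}

\section{Example}
The SMIB example of \cite{Monshizadeh} has inertia $0.2$, damping $0.04$ and peak power $2$, at $60$\,Hz. Its natural swing frequency is $\sqrt{10}$\,rad/s. In the units of \eqref{smib}, $\alpha\approx0.0632$ and $\Omega\approx119.2$. The ratio of reactance to resistance is $\Omega/\rho$.

We take $\kappa=1$ and $\Delta=2.5$, a band of about $\pm1.26$\,Hz. With $\nu=1.06$, conditions \eqref{explicit} hold for every $\rho\ge1.42$. So this machine has an exact swing equation on that band whenever its ratio of reactance to resistance is at most $83$. The asymptotic threshold $\rho^2=\alpha\rho+1$ corresponds to a ratio of about $115$, and $\rho=\lambda_u$ to about $123$. The last two figures are only indicative, because we have not estimated $\Omega_0$ in Theorems~\ref{below} and~\ref{chaos}.

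\section{Conclusion and Future Work}
We have studied when constant-field machines on an RL network obey an exact swing equation. At large nominal frequency, condition \eqref{main} is sufficient. For prepared initializations and networks satisfying \eqref{visible}, it is also necessary, apart from the boundary case $\rho=\Lambda$, which remains open. The condition compares the swings with the decay rate of the currents, and it sets a minimum inertia. For a single machine with subcritical damping and slow stator decay, the first-principles model generically has chaotic solutions for some constant inputs, which no time-invariant second-order model reproduces. Field and damper dynamics, line capacitances, and explicit values of $\Omega_0$ are left for future work.

\end{document}
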